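# The Price of Robustness in High-Dimensional Residual Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional residual randomization selects its debiasing matrix by putting a large weight $\delta$ on bias, and accepts longer confidence intervals in return. We determine how much longer they are. The procedure has a transition at $\delta\approx\sqrt n$. Below it, the intervals have the efficient length. Above it, the bias is asymptotically minimal and the variance is inflated by an explicit factor $V$ that does not depend on $\delta$. For uncorrelated covariates and $p=2n$, $V\approx2.49$. When $p/n\to\infty$, $V-1\sim1/\log(p/n)$ for every well-conditioned correlation matrix, so minimal bias is asymptotically free. The same factor applies to Gaussian, discrete, skewed and heavy-tailed designs with independent components.

## 1 Introduction

The debiased Lasso is a standard tool for inference on one coefficient of a linear model with more covariates, $p$, than samples, $n$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). It corrects the Lasso using a matrix $M$, which is usually chosen to make the variance small subject to a bound on the bias.

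Wang et al. (2021) reverse this priority. They select $M$ so that a randomization test based on residuals is close to an oracle test based on the true errors, and they give the bias term a weight $\delta$. Their error bound is proportional to $\delta/\sqrt n$ or larger, while their experiments use $\delta=10^4$ and $n\le100$. They observe good coverage, longer intervals, and a threshold beyond which the length no longer responds to $\delta$. We ask where this threshold lies and how long the intervals are beyond it. In particular, *what is the variance of the least biased debiased Lasso?*

The closest result we know is due to Shinkyu and Sueishi (2022). For Gaussian designs with $p=O(n)$, they show that a nodewise Lasso penalty of order $n^{-1/2}$ keeps the variance bounded. They do not identify the variance, and their bound diverges as the penalty is reduced toward the least biased choice.

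That choice is the dual solution of a minimum $\ell_1$-norm interpolation problem. The risk of the primal solution is well understood for isotropic Gaussian designs. Li and Wei (2021) treat $p\asymp n$. Wang, Donhauser and Yang (2022) obtain the rate $1/\log(p/n)$, which Kur and Pathak (2026) refine. For such designs, our $V-1$ agrees with the pure-noise risk in that literature. Gaussian behavior cannot be taken for granted, however: Barzilai and Shamir (2026) give a Rademacher design on which the risk diverges.

### 1.1 Contributions

We show that the threshold is $\delta=n^{1/2+o(1)}$, and we find the bias and variance above it up to a polynomially small error. The result allows correlated sub-Weibull covariates and any dimension from $(1+c)n$ to $\exp(n^{o(1)})$. It implies that the least biased estimator is efficient if and only if $p/n\to\infty$. We also prove that the intervals remain valid above the threshold, where the bound of Wang et al. (2021) is uninformative.

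The proofs use Gordon's (1985) inequality on both a primal and a dual problem, as in Thrampoulidis et al. (2015). Describing correlated designs through a fixed-design Lasso follows Celentano et al. (2023). To remove Gaussianity we use smoothed Lindeberg replacement (Chatterjee, 2005) and the separation of large coordinates of Oymak and Tropp (2018); see also Han and Shen (2023). Two further steps are needed here. We use sparsity to make the replacement error depend on $p$ only through $\log p$. We also use a convex-order argument to show that concentrating weight on a few observations increases the bias.

## 2 Methodology

### 2.1 Setup

We write $|\cdot|_q$ for the entrywise $q$-norm and $|\cdot|=|\cdot|_2$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

The data follow $Y=X\beta+\varepsilon$ with $X\in\mathbb R^{n\times p}$, and the target is $\beta_1$. Write $X=(Z,W)$, where $Z$ is the first column and $W$ holds the other $d=p-1$ columns. Let $S=X^\top X/n$ and $\Sigma=\mathbb ES$.

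Only the first row $m^\top$ of $M$ matters, and it acts through the *weights* $w=Xm/\sqrt n$. Given a Lasso estimate $\hat\beta^l$ with residuals $\hat\varepsilon$, the debiased estimate is $\hat\beta^d_1=\hat\beta^l_1+w^\top\hat\varepsilon/\sqrt n$. It satisfies
$$\sqrt n(\hat\beta^d_1-\beta_1)=w^\top\varepsilon+(\sqrt n e_1-X^\top w)^\top(\hat\beta^l-\beta).\tag{1}$$
We call $|w|^2$ the *variance factor*. The *bias factor* is
$$B(w)=|\sqrt ne_1-X^\top w|_\infty=\max\{|\sqrt n-Z^\top w|,\,N(w)\},\qquad N(w)=|W^\top w|_\infty .$$

### 2.2 Selecting the Weights

Given a set $\mathcal G$ of permutations or sign changes, Wang et al. (2021) minimize
$$\delta\,|e_1-Sm|_\infty+\Gamma_{\mathcal G}|m|_1,\qquad \Gamma_{\mathcal G}=\frac1{|\mathcal G|}\sum_{G\in\mathcal G}|X^\top GX/n|_\infty,\tag{2}$$
by searching along the CLIME path (Cai et al., 2011). Let $w_\delta$ be the weights of any minimizer of (2). For $\delta=\infty$, we mean any minimizer of $|e_1-Sm|_\infty$.

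### 2.3 A Pure-Noise Lasso

Our answer is expressed through an auxiliary problem. Let $\Sigma_0=A^\top A$ be the covariance of a row of $W$, with $A\in\mathbb R^{d\times d}$, and let $g\sim N(0,I_d)$. For $y\ge0$, define
$$b_y=\arg\min_b\ \tfrac12|g-Ab|^2+y|b|_1,\qquad u_y=Ab_y,\qquad D(y)=\mathbb E|u_y|^2 .$$
Define $x$, $V$ and $t^\star$ by
$$\mathbb E\,g^\top u_x=n,\qquad V=\frac{n}{n-D(x)},\qquad t^\star=x\sqrt V.\tag{3}$$
Thus $x$ is the penalty at which this Lasso has $n$ degrees of freedom. The optimality conditions give $g^\top u_y=|u_y|^2+y|b_y|_1$, so
$$x\,\mathbb E|b_x|_1=n/V.\tag{4}$$

### 2.4 Confidence Intervals

Let $q_\pi$ be the $\pi$-quantile of $w_\delta^\top G\hat\varepsilon$ when $G$ is uniform over all diagonal sign matrices. The residual randomization interval is
$$\left(\hat\beta_1^d-q_{1-\pi_0/2}/\sqrt n,\ \ \hat\beta_1^d-q_{\pi_0/2}/\sqrt n\right).\tag{5}$$

## 3 Main Results

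Fix constants $\alpha\in(0,2]$, $K>1$ and $c_0\in(0,1/2)$. Below, $c$ and $C$ are positive constants, and $\Lambda$ is a quantity of the form $C(\log p)^C$. All three may change from line to line. Proofs are deferred to the supplement.

**Condition 1 (Covariates).** *We have $W=\Xi A$ and $Z=W\gamma+\eta$, where:*

- *$\Xi\in\mathbb R^{n\times d}$ and $\eta\in\mathbb R^n$ are independent. Each has i.i.d. entries with mean $0$, variance $1$ and sub-Weibull$(\alpha)$ norm at most $K$.*
- *$\Sigma_0=A^\top A$ has unit diagonal and eigenvalues in $[1/K,K]$.*
- *$|\gamma|\le K$ and $|\gamma|_1\le n^{1/2-c_0}$.*

Gaussian designs and designs with i.i.d. entries both have this structure. Setting $\mathrm{var}(\eta_i)=1$ fixes the unit of $Z$ so that $(\Sigma^{-1})_{11}=1$. The efficient choice $M=\Sigma^{-1}$ then has weights $\eta/\sqrt n$ and variance factor tending to $1$. The bound on $|\gamma|_1$ parallels the bound on $|\Sigma^{-1}e_1|_1=1+|\gamma|_1$ required by Wang et al. (2021).

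**Condition 2 (Sample Size).** *We have $d\ge(1+c_0)n$ and $\log p=n^{o(1)}$.*

**Condition 3 (Group Actions).** *The set $\mathcal G$ in (2) is deterministic and has bounded size. It consists of balanced sign changes, or of permutations that swap two halves of the sample, as in Conditions 3–5 of Wang et al. (2021).*

We first describe the auxiliary problem. Let $\psi(y)=\mathbb E(|g_1|-y)_+^2$.

**Lemma 1.** *Under Conditions 1 and 2, for large $n$:*

1. *Equation (3) has a unique solution. It satisfies $x\ge c$ and $xV\le C\sqrt{\log(ep/n)}$.*
2. *For all $y$, $K^{-1}\le D(y)/(d\psi(y))\le K$. This ratio tends to $1$ as $y\to\infty$, uniformly in $d$ and $A$.*
3. *With probability at least $1-p^{-10}$, we have $|u_x|\le2\sqrt n$, $|u_x|_\infty\le\Lambda$ and $|b_x|_0\le\Lambda n$.*

The next two lemmas concern weights normalized by $\bar\eta^\top w=1$, where $\bar\eta=\eta/|\eta|$. Lemma 2 shows that a bias factor near $t^\star$ is attainable. Lemma 3 shows that attaining it forces the variance factor to be near $V$.

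**Lemma 2.** *Assume Conditions 1 and 2. Let $x\le y\le\Lambda$ be deterministic, and put $V_y=n/(n-D(y))$. With probability tending to $1$, some $w$ with $\bar\eta^\top w=1$ satisfies*
$$|w|^2\le V_y+n^{-1/14},\qquad N(w)\le y\sqrt{V_y}+n^{-1/14}.$$

**Lemma 3.** *Assume Conditions 1 and 2, and let $0<t\le2t^\star$ be deterministic. With probability tending to $1$, every $w$ with $\bar\eta^\top w=1$, $|w|\le2\sqrt V$ and $N(w)\le t$ satisfies*
$$\frac t{t^\star}\ \ge\ 1+\frac{(|w|-\sqrt V)^2+|w|_\infty^2}{\Lambda}-\Lambda n^{-1/12}.$$

These lemmas give the main result.

**Theorem 1 (Transition in $\delta$).** *Under Conditions 1–3, there is a $c>0$ such that the following holds with probability tending to $1$, simultaneously for all $\delta$ and all minimizers.*

*(a) If $1+|\gamma|_1\le\delta\le n^{1/2-c_0}$, then $|w_\delta-\eta/\sqrt n|\le n^{-c}$.*

*(b) If $n^{1/2+c_0}\le\delta\le\infty$, then*
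$$|B(w_\delta)-t^\star|+\big||w_\delta|^2-V\big|+|w_\delta|_\infty\le n^{-c}.$$

The numbers $V$ and $t^\star$ depend only on $n$ and $\Sigma_0$. They do not depend on $\gamma$ or on the laws of the entries. We now evaluate them.

**Theorem 2 (The Price).** *Assume Conditions 1 and 2.*

*(a) If $\Sigma_0=I$, then*
$$\bar\Phi(x)=\frac n{2d},\qquad \frac1V=x\left(\frac{\varphi(x)}{\bar\Phi(x)}-x\right).$$

*(b) If $p/n$ is bounded, then $1+c\le V\le C$ and $c\le t^\star\le C$.*

*(c) If $p/n\to\infty$, then, uniformly in $\Sigma_0$,*
$$V=1+\frac{1+o(1)}{\log(p/n)},\qquad t^\star=(1+o(1))\sqrt{2\log(p/n)}.$$

**Corollary 1.** *Assume Conditions 1–3. Let the errors be independent of $X$ and i.i.d. from a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$. Suppose $|\hat\beta^l-\beta|_1=o_p((\log p)^{-1/\alpha})$. For any sequence $\delta$ as in Theorem 1(b), the coverage of (5) tends to $1-\pi_0$, and its length is*
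$$(1+o_p(1))\cdot2\bar\Phi^{-1}(\pi_0/2)\,\sigma\sqrt{V/n}.$$
*For $\delta$ as in Theorem 1(a), the same holds with $V$ replaced by $1$.*

For $\alpha=2$ and $s$-sparse $\beta$, the usual Lasso rate meets this assumption when $s\log p=o(\sqrt n)$.

Although the price is insensitive to the tails of independent components, a scale shared by the covariates of an observation does change it.

**Corollary 2.** *Let $X$ satisfy Conditions 1 and 2. Let $R_1,\dots,R_n\in[1/K,K]$ be i.i.d. and independent of $X$, with $\mathbb ER_i^2=1$. For the design $\mathrm{diag}(R)X$, the variance factor at $\delta=\infty$ is $V\,\mathbb ER_1^{-2}+o_p(1)$.*

The rescaled design is still sub-Weibull and has the same covariance. Yet $\mathbb ER_1^{-2}>1$ unless $R_1$ is constant. Tail and covariance assumptions alone therefore cannot yield Theorem 1.

## 4 Numerical Illustration

Table 1 evaluates Theorem 2(a). The entries are limits computed from the formula, not simulation results.

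**Table 1.** Least biased weights when $\Sigma_0=I$.

| $p/n$ | 1.5 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| Bias factor $t^\star$ | 0.81 | 1.06 | 1.35 | 1.98 | 2.85 |
| Variance factor $V$ | 3.52 | 2.49 | 1.94 | 1.45 | 1.23 |
| Relative length $\sqrt V$ | 1.88 | 1.58 | 1.39 | 1.21 | 1.11 |

Wang et al. (2021) use $p/n=2$ and $3$. At these ratios, the limiting intervals are 58% and 39% longer than efficient ones.

Much of this cost pays for a small final reduction in bias. For $p=2n$, Lemma 2 with $y=1$ gives weights with bias factor at most $1.20$ and variance factor about $1.43$. Accepting 13% more bias thus removes about 70% of the excess variance.

## 5 Discussion

Our results give an asymptotic account of the plateau reported by Wang et al. (2021). They also settle that paper's expectation of efficient intervals, for designs satisfying Condition 1. The expectation is correct in the range of Theorem 1(a). Above the threshold, it is correct exactly when $p/n\to\infty$, and then the convergence is only logarithmic.

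We have not described the window $\delta=n^{1/2+o(1)}$. Our error exponents are too small to give guarantees at $n=50$, and we study exact solutions of (2), whereas software may stop early. It would also be interesting to know whether $\Sigma_0=I$ minimizes $V$ among all correlation matrices of a given size.

---

# Supplement: Proofs

We write "w.h.p." for "with probability tending to $1$". By Condition 2, $\Lambda=n^{o(1)}$. Nets are Euclidean and lie inside the sets they cover.

We use Gaussian concentration, the Gaussian Poincaré inequality $\mathbb E|f-\mathbb Ef|^q\le C_q\mathbb E|\nabla f|^q$, and the following published results.

**(F1)** (Gordon, 1985.) Let the matrix $\mathsf G$ and the vectors $g,h$ be independent and standard Gaussian. For $u,v$ ranging over finite sets and any function $\phi(u,v)$,
$$\mathbb E\min_u\max_v[u^\top\mathsf Gv+\phi]\ge\mathbb E\min_u\max_v\big[|u|g^\top v+|v|h^\top u+\phi\big]-\max|u||v|.$$

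**(F2)** (Talagrand, 1996.) For $\zeta\ge1$, a convex $R$-Lipschitz function of independent variables in $[-L,L]$ is within $CLR\sqrt\zeta$ of its mean with probability at least $1-e^{-\zeta}$.

**(F3)** (Boucheron et al., 2013, Theorem 6.7.) Let $F$ be a function of independent variables, and let $F_k$ be its supremum over the $k$th variable. If $\sum_k(F_k-F)^2\le v$ always, then $P(F<\mathbb EF-\sqrt{2v\zeta})\le e^{-\zeta}$.

**(F4)** (Rudelson and Vershynin, 2009.) Consider a $d\times n$ matrix, $d\ge n$, with i.i.d. standardized sub-Gaussian entries. Its least singular value exceeds $\epsilon(\sqrt d-\sqrt{n-1})$ except with probability at most $(C\epsilon)^{d-n+1}+e^{-cd}$. Here $C$ and $1/c$ depend polynomially on the sub-Gaussian norm.

**(F5)** (Kuchibhotla and Chakrabortty, 2018.) For $\alpha\le2$, consider independent centered variables with sub-Weibull$(\alpha)$ norm at most $K$. Any linear combination whose coefficient vector has unit length has sub-Weibull$(\alpha)$ norm at most $C_\alpha K$.

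## Proof of Lemma 1

The residual $g-u_y$ is the projection of $g$ onto $\mathcal C_y=\{v:|A^\top v|_\infty\le y\}$. Hence $u_y$ is an odd, 1-Lipschitz function of $g$. With $z=A^\top g$,
$$|u_y|^2=\mathrm{dist}(g,\mathcal C_y)^2=\max_b\{2z^\top b-|Ab|^2-2y|b|_1\}.\tag{6}$$
So $D$ is convex, and $D'(y)=-2\mathbb E|b_y|_1<0$.

Let $s=\mathrm{soft}_y(z)$ be the soft-thresholded vector. Then $\mathbb E|s|^2=d\psi(y)$. Since $|s|$ is the distance from $z$ to $[-y,y]^d$, we have $|s|^2/K\le|u_y|^2\le K|s|^2$. This proves the first claim of part 2.

**Part 1.** The function $J(y)=\mathbb Eg^\top u_y=D(y)+y\mathbb E|b_y|_1$ is continuous, with $J(0)=d$ and $J(\infty)=0$. For $y<y'$, convexity gives
$$D(y)\ge D(y')+2(y'-y)\mathbb E|b_{y'}|_1,\qquad \mathbb E|b_y|_1\ge\mathbb E|b_{y'}|_1.$$
Thus $J(y)>J(y')$, and $x$ exists and is unique.

Since $|g-u_x|\le x\sqrt{Kd}$, we have $d-n=\mathbb Eg^\top(g-u_x)\le xd\sqrt K$. Hence $x\ge c$.

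Choose $\bar x\le C\sqrt{\log(ep/n)}$ with $d\psi(\bar x)\le n/(4K)$. Using $D(x)\le n$,
$$n=\mathbb Ez^\top b_x\le\bar x\,\mathbb E|b_x|_1+\sqrt{d\psi(\bar x)}\sqrt{KD(x)}\le\bar x\,\mathbb E|b_x|_1+n/2 .$$
By (4), $xV\le2\bar x$.

**Part 2.** Let $\sigma_{kl}$ be the entries of $\Sigma_0$, and put $\Delta=(\Sigma_0-I)s$ and $E_k=\{|z_k|+|\Delta_k|>y\}$. We claim that, uniformly as $y\to\infty$,
$$\mathbb E\,\Delta_k^2\mathbb I_{E_k}=o(\psi(y)).\tag{7}$$
Recall that $\psi(y)\sim4\bar\Phi(y)/y^2$. The eigenvalue bounds give $\sum_l\sigma_{kl}^2\le K^2$ and $|\sigma_{kl}|\le1-1/K$ for $l\ne k$. The variable $\Delta_k$ is odd in $g$, and
$$|\nabla\Delta_k|^2\le K\sum_{l\ne k}\sigma_{kl}^2\,\mathbb I\{|z_l|>y\}\le K^3 .$$
The Poincaré inequality gives $\mathbb E\Delta_k^6\le C\bar\Phi(y)$. For fixed $\epsilon>0$, therefore,
$$\mathbb E\,\Delta_k^2\,\mathbb I\{|\Delta_k|>\epsilon y\}\le C\bar\Phi(y)/(\epsilon y)^4=o(\psi(y)).$$

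Now condition on $z_k$. If $|z_k|\le(1+\frac1{2K})y$ and $l\ne k$, then $P(|z_l|>y\mid z_k)\le2e^{-\kappa y^2}$, where $\kappa=1/(8K^2)$. In this range, the conditional Poincaré inequality gives $\mathrm{var}(\Delta_k\mid z_k)\le Ce^{-\kappa y^2}$. The conditional mean is odd in $z_k$ and has derivative $\sum_{l\ne k}\sigma_{kl}^2P(|z_l|>y\mid z_k)$.

It follows that $\mathbb E(\Delta_k^2\mid z_k)\le Cy^2e^{-\kappa y^2}$ in this range. The same argument gives the bound $C(1+z_k^2)$ everywhere. Taking $\epsilon=\kappa/2$,
$$\mathbb E\,\Delta_k^2\,\mathbb I\{|z_k|>(1-\epsilon)y\}\le Cy^2e^{-(1+\kappa)y^2/2}=o(\psi(y)).$$
The events $\{|\Delta_k|>\epsilon y\}$ and $\{|z_k|>(1-\epsilon)y\}$ cover $E_k$, which proves (7).

Since $s_k=0$ outside $E_k$, Cauchy–Schwarz and (7) give
$$\mathbb E|As|^2=\mathbb E|s|^2+\mathbb Es^\top\Delta=(1+o(1))d\psi(y).$$
Taking $b=s$ in (6) gives $D(y)\ge2\mathbb E|s|^2-\mathbb E|As|^2=(1-o(1))d\psi(y)$. Conversely,
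$$|u_y|\le|As|+\mathrm{dist}(g-As,\mathcal C_y)\le|As|+\sqrt K\,|\mathrm{soft}_y(z-s-\Delta)| .$$
Because $|z_k-s_k|=\min(|z_k|,y)$, the $k$th coordinate of the last vector has absolute value at most $|\Delta_k|\mathbb I_{E_k}$. So (7) gives the matching upper bound.

**Part 3.** Gaussian concentration bounds $|u_x|$, whose mean is at most $\sqrt n$. It also bounds each coordinate of $u_x$, whose mean is $0$.

Put $x'=x-1/\log p$. On the support of $b_x$, we have $|z_k-(A^\top u_x)_k|=x$. Therefore
$$\sqrt{|b_x|_0}/\log p\le|\mathrm{soft}_{x'}(z)|+\sqrt K|u_x| .$$
Since $x\le C\sqrt{\log p}$ and $-\psi'(y)/\psi(y)\le C(1+y)$, we have $d\psi(x')\le Cd\psi(x)\le Cn$. Gaussian concentration then bounds the right side by $C\sqrt n$. ∎

## A Comparison Lemma

**Lemma 4.** *Let $\xi$ have independent standardized coordinates in $[-L,L]$, and let $\xi^g$ be standard Gaussian. Define*
$$\Psi(\xi)=\min_i\max_j\,(Q_{ij}^\top\xi+\phi_{ij}),$$
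*where each index takes at most $e^H$ values, $|Q_{ij}|\le R$ and $|Q_{ij}|_\infty\le q$. If $0<\tau\le1/(Lq)$, then with probability at least $1-e^{-\zeta}$,*
$$\Psi(\xi)\ge\mathbb E\Psi(\xi^g)-C\big(H/\tau+\tau^2L^3qR^2+LR\sqrt\zeta\big).$$

*Proof.* Put $a_{ij}=\exp\{\tau(Q_{ij}^\top\xi+\phi_{ij})\}$, $a_i=\sum_ja_{ij}$ and $F=-\tau^{-1}\log\sum_ia_i^{-1}$. Then $|F-\Psi|\le H/\tau$.

Let $\langle\cdot\rangle$ denote averaging over $(i,j)$ with probabilities proportional to $a_{ij}a_i^{-2}$. Write $Q^k$ for the $k$th coordinate of $Q_{ij}$. Differentiation and Hölder's inequality give
$$\partial_kF=\langle Q^k\rangle,\qquad|\partial_k^3F|\le C\tau^2\langle|Q^k|^3\rangle .$$
Moving one coordinate by $r$ changes each of these probabilities by a factor of at most $e^{4\tau q|r|}$.

Let $\xi^{(t)}$ take each coordinate from $\xi$ with probability $t$, and from $\xi^g$ otherwise, independently. Then $\frac{d}{dt}\mathbb EF(\xi^{(t)})$ is the sum over $k$ of the expected effect of using $\xi_k$ in place of $\xi_k^g$.

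Expand each effect around the value $0$ of coordinate $k$. The terms of order at most two cancel. The remainder is at most $C\tau^2L^3\,\mathbb E\langle|Q^k|^3\rangle$, with the average computed at that value $0$. By the preceding bound on the probabilities, we may compute it at $\xi^{(t)}$ instead, at the cost of a constant factor. Since $\sum_k|Q^k|^3\le qR^2$,
$$|\mathbb EF(\xi)-\mathbb EF(\xi^g)|\le C\tau^2L^3qR^2 .$$

Finally, changing $\xi_k$ within $[-L,L]$ changes $F$ by at most $CL\langle|Q^k|\rangle$, computed at $\xi$. The squares of these bounds sum to at most $CL^2R^2$, so (F3) completes the proof. ∎

## Reductions for Lemmas 2 and 3

**Conditioning and truncation.** We condition on $\eta$ and assume that $|\bar\eta|_\infty\le\Lambda/\sqrt n$ and $\big||\eta|-\sqrt n\big|\le\Lambda$. Both hold w.h.p.

Truncate the entries of $\Xi$ at $C(\log p)^{1/\alpha}$ and standardize them again. For large $C$, this changes $\Xi$ by at most $p^{-5}$ in operator norm w.h.p. The resulting change in $N(w)$ is negligible in both lemmas. We may thus assume that the entries are bounded by $\Lambda$.

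**Splitting.** For a vector $v$, let $v''$ keep the coordinates whose absolute value exceeds $n^{-1/4}$, and let $v'=v-v''$. Then
$$|v''|_0\le\sqrt n\,|v|^2,\qquad|v''|_1\le n^{1/4}|v|^2 .$$

**Union bounds.** We apply Lemma 4 with $L,R\le\Lambda$, $H\le\Lambda n$, $q\le\Lambda n^{-3/4}$, $\zeta=\Lambda\sqrt n$ and $\tau=n^{7/12}$. Its error is then at most $\Lambda n^{5/12}$. With the same $\zeta$, the error in (F2) is at most $\Lambda n^{1/4}$. Both bounds therefore hold w.h.p. for $\exp(\Lambda\sqrt n)$ problems at once.

## Proof of Lemma 2

Put $\rho^2=V_y+n^{-1/13}$, $\nu=\sqrt{\rho^2-1}$ and $\mathcal K=\{w:\bar\eta^\top w=1,\ |w|\le\rho\}$. Note that $V_y\le V\le\Lambda$. It suffices to show that $\min_{\mathcal K}N\le y\rho$.

If this fails, the minimax theorem gives a $b$ with $\min_{w\in\mathcal K}w^\top Wb>y\rho|b|_1$. Among the vectors with the same image $Wb$, some $\ell_1$-minimizer has at most $n$ nonzero entries. We may thus take $b$ to be $n$-sparse, and scale it so that $|Ab|=1$.

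These vectors have a $p^{-5}$-net of size $e^{\Lambda n}$. It is enough to prove that every $b$ in the net satisfies
$$\max_{w\in\mathcal K}\,\big(y\rho|b|_1-w^\top\Xi Ab\big)\ge1.\tag{8}$$

For such a $b$, write $v=Ab$. Let $\tilde v$ be $v''$ rounded toward zero to the grid $p^{-5}\mathbb Z^d$. Group the net according to $\tilde v$, which gives at most $\exp(\Lambda\sqrt n)$ groups. Within a group, $|v'|$ differs from $r=(1-|\tilde v|^2)^{1/2}$ by at most $p^{-2}$.

Restrict $w$ to a $p^{-5}$-net $\mathcal K_0$ of $\{w\in\mathcal K:|w|_\infty\le\Lambda/\sqrt n\}$, with $\Lambda$ sufficiently large. Fix a group, and condition on the columns of $\Xi$ in the support of $\tilde v$. Apply Lemma 4 with $Q=-wv'^\top$, followed by (F1). The minimum over the group of the left side of (8) is then at least
$$\mathbb E_{g,h}\min_b\max_{w\in\mathcal K_0}\big[y\rho|b|_1-|w|\,g^\top v'+w^\top f\big]-\Lambda n^{5/12},\qquad f=rh-\Xi\tilde v .$$

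Since $g-u_y\in\mathcal C_y$ and $|v|=1$, we have $g^\top v'\le y|b|_1+|u_y|+n^{1/4}|g|_\infty$. The first two terms therefore contribute at least $-\rho\sqrt{D(y)}-\Lambda n^{1/4}$.

The remaining contribution, $\mathbb E_h\max_{\mathcal K_0}w^\top f$, is a convex $\rho$-Lipschitz function of $\Xi$. By (F2), we may replace it by its mean. The coordinates of $f$ are independent and standardized, with sub-Gaussian norm at most $\Lambda$. Hence, with probability at least $1-p^{-10}$,
$$|f|_\infty+|\bar\eta^\top f|+\big||f|-\sqrt n\big|\le\Lambda .$$
On this event, let $f_\perp=f-(\bar\eta^\top f)\bar\eta$ and take $w=\bar\eta+\nu f_\perp/|f_\perp|$. This vector is within $p^{-5}$ of $\mathcal K_0$, and $w^\top f\ge\nu\sqrt n-\Lambda$. The complementary event contributes $o(1)$ to the mean.

The left side of (8) is thus at least $\nu\sqrt n-\rho\sqrt{D(y)}-\Lambda n^{5/12}$. Finally,
$$\nu\sqrt n-\rho\sqrt{D(y)}=\rho\sqrt n\left(\sqrt{1-\rho^{-2}}-\sqrt{1-V_y^{-1}}\right)\ge n^{1/2-1/13}/\Lambda ,$$
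which proves (8). ∎

## Proof of Lemma 3

Round $w$ toward zero to the grid $p^{-5}\mathbb Z^n$. After a negligible increase in $t$, it suffices to treat grid points with $|w|\le2\sqrt V$ and $\bar\eta^\top w\ge1-p^{-4}$. There are at most $e^{\Lambda n}$ of them. Group them according to $w''$ and $\rho=|w'|$, which gives at most $\exp(\Lambda\sqrt n)$ groups.

Since $|\bar\eta^\top w''|\le\Lambda n^{-1/4}$, every member of a group satisfies
$$|w'-\bar\eta|^2\le\nu^2:=\rho^2-1+\Lambda n^{-1/4}.$$

**Step 1: Gaussian comparison.** Consider the set of $b$ with $|Ab|\le2\sqrt n$, $|Ab|_\infty\le\Lambda$ and $|b|_0\le\Lambda n$, with $\Lambda$ as in Lemma 1(3). Let $\mathcal B$ be a $p^{-5}$-net of this set that contains $0$ and has size at most $e^{\Lambda n}$. For each group, define
$$\Psi=\min_w\max_{b\in\mathcal B}\ n^{-1/2}\big(w^\top\Xi Ab-t|b|_1\big).$$
If the group contains a $w$ with $N(w)\le t$, then $\Psi\le0$.

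Condition on the rows of $\Xi$ in the support of $w''$. Apply Lemma 4 with $Q=w'(Ab)^\top/\sqrt n$, followed by (F1). Then use $h^\top w'\ge-|h^\top\bar\eta|-\nu|h|$ and Jensen's inequality in $h$. This gives $\Psi\ge\Theta(\Xi^\top w'')-\Lambda n^{5/12}$, where
$$\Theta(f)=\mathbb E_g\max_{b\in\mathcal B}\ n^{-1/2}\big[(\rho g+f)^\top Ab-(\nu\sqrt n+1)|Ab|-t|b|_1\big].$$
The function $\Theta$ is convex and 2-Lipschitz. By (F2), we may replace $\Theta(\Xi^\top w'')$ by its mean.

**Step 2: Large coordinates act as extra noise.** The coordinates of $f=\Xi^\top w''$ are independent and centered. Each has variance $|w''|^2$ and fourth moment at most $\Lambda|w''|^4$. By Hölder's inequality, $\mathbb E|f_l|\ge2\mu$ with $\mu=|w''|/\Lambda$.

If $\mu>0$, it follows that $\mathbb E(f_l\mid f_l>0)\ge\mu$ and $\mathbb E(f_l\mid f_l\le0)\le-\mu$. Take any convex function and its chord between these two points. By Jensen's inequality, its mean at $f_l$ is at least the value of the chord at $0$. Its mean at any centered variable in $[-\mu,\mu]$ is at most that value.

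We may therefore replace each $f_l$ in turn by an independent $N(0,\varsigma^2)$ variable clipped to $[-\mu,\mu]$, without increasing $\mathbb E\Theta$. For $\varsigma=\mu/(C\sqrt{\log p})$, removing the clipping costs $o(1)$. If $\mu=0$, then $f=0$ and no replacement is needed. In either case, $\rho g+f$ becomes $\tilde\rho g$ in law, with $\tilde\rho^2=\rho^2+\varsigma^2$.

**Step 3: A test vector.** On the event of Lemma 1(3), choose the point of $\mathcal B$ nearest to $b_x$. Otherwise choose $0$. By (3) and (4),
$$\Psi\ge\sqrt n\left(\tilde\rho-\nu\sqrt{1-1/V}-\frac t{xV}\right)-\Lambda n^{5/12}.$$
Consequently, $\Psi\le0$ implies
$$t/t^\star\ge\tilde\rho\sqrt V-\nu\sqrt{V-1}-\Lambda n^{-1/12}.\tag{9}$$

Write $\nu=\sinh\theta_1$ and $\sqrt{V-1}=\sinh\theta_2$. Then $\cosh\theta_2=\sqrt V$, $|\cosh\theta_1-\rho|\le\Lambda n^{-1/4}$ and $\tilde\rho\ge\rho+|w''|^2/\Lambda$. Moreover,
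$$\cosh\theta_1\cosh\theta_2-\sinh\theta_1\sinh\theta_2=\cosh(\theta_1-\theta_2)\ge1+\frac{(\cosh\theta_1-\cosh\theta_2)^2}{\Lambda}.$$
Substituting into (9) gives
$$t/t^\star\ge1+\frac{(\rho-\sqrt V)^2+|w''|^2}{\Lambda}-\Lambda n^{-1/12}.$$
The lemma follows because $\big||w|-\rho\big|\le|w''|$ and $|w|_\infty\le n^{-1/4}+|w''|$. ∎

## Proof of Theorem 1

Let $m^0=\Sigma^{-1}e_1=(1,-\gamma^\top)^\top$. By (F5), our design meets Conditions 1 and 2 of Wang et al. (2021). Their Lemma 2, normalized by $1/n$ as in its proof, and their Lemma 3 give, w.h.p.,
$$\Gamma_{\mathcal G}+|e_1-Sm^0|_\infty\le C\sqrt{\log(p)/n}.\tag{10}$$

We also have $\Gamma_{\mathcal G}\ge1/(\Lambda\sqrt n)$ w.h.p. To see this, fix $G\in\mathcal G$ and condition on $W$. Then $Z^\top GW_{:,1}$ is a constant plus $\eta^\top GW_{:,1}$, whose variance is $|W_{:,1}|^2=(1+o_p(1))n$. By the Berry–Esseen theorem, $|Z^\top GW_{:,1}|\ge\sqrt n/\log p$ w.h.p.

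**Part (a).** Let $m$ minimize (2). Comparing with $m^0$, and using $|m^0|_1\le\delta$, gives
$$|e_1-Sm|_\infty\le C\sqrt{\log(p)/n},\qquad|m|_1\le\Lambda\delta.\tag{11}$$
Therefore
$$|w_\delta-\eta/\sqrt n|^2=(m-m^0)^\top S(m-m^0)\le|m-m^0|_1\,|S(m-m^0)|_\infty\le\Lambda n^{-c_0}.$$

**Part (b).** Put $c_1=\min(c_0,1/14)$. For every $w$,
$$\big|Z^\top w-|\eta|\,\bar\eta^\top w\big|\le n^{1/2-c_0}N(w).\tag{12}$$
Take the vector from Lemma 2 with $y=x$, and rescale it so that $Z^\top w=\sqrt n$. By (12),
$$\min_{\mathbb R^n}B\le t^\star+\Lambda n^{-c_1}.$$

We next show that the conclusion of (b) holds for every $w$ with
$$B(w)\le t^\star+n^{-c_1/2}.\tag{13}$$
By (12), such a $w$ has $|\bar\eta^\top w-1|\le\Lambda n^{-c_1}$. Thus $w/(\bar\eta^\top w)$ belongs to the convex set
$$\mathcal F=\{v:\bar\eta^\top v=1,\ N(v)\le t^\star+2n^{-c_1/2}\}.$$
By Lemma 3, every $v\in\mathcal F$ with $|v|\le2\sqrt V$ satisfies $\big||v|-\sqrt V\big|+|v|_\infty\le\Lambda n^{-c_1/4}$. In particular, $\mathcal F$ misses the sphere of radius $2\sqrt V$. By Lemma 2, it has a point inside that sphere. By convexity, all of $\mathcal F$ lies inside.

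A second use of Lemma 3, with $t=t^\star(1-n^{-1/13})$, shows that $N>t$ on $\mathcal F$. This proves the conclusion, with $c=c_1/5$, for every $w$ satisfying (13).

It remains to verify (13) for $w_\delta$. By (F4), applied to the truncated matrix, w.h.p.
$$N(v)\ge|W^\top v|/\sqrt d\ge|v|/\Lambda\qquad\text{for all }v.$$
By duality, every $w\in\mathbb R^n$ equals $Wb$ for some $b$ with $|b|_1\le\Lambda|w|$.

A minimizer of $B$ satisfies (13), so its norm is at most $\Lambda$. It therefore arises from some $m$ with $|m|_1\le\Lambda\sqrt n$. This settles $\delta=\infty$. For finite $\delta$, comparing with this $m$ in (2) and using (10) gives
$$B(w_\delta)\le\min B+\Lambda\sqrt n/\delta\le\min B+\Lambda n^{-c_0}.$$
So (13) holds. ∎

## Proof of Theorem 2

**Part (a).** Here $b_y=\mathrm{soft}_y(z)$ with $z\sim N(0,I)$. Hence $\mathbb Eg^\top u_y=2d\bar\Phi(y)$ and $\mathbb E|b_y|_1=2d(\varphi(y)-y\bar\Phi(y))$. Substitute these into (3) and (4).

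**Part (b).** Lemma 1 gives $c\le x\le C$ and $V\le C$. It also gives $V-1\ge D(x)/n\ge\psi(x)/K\ge c$.

**Part (c).** Since $d\psi(x)\le KD(x)\le Kn$, we have $x\to\infty$. For each fixed real $r$, Lemma 1(2) gives $D(x+r/x)/D(x)\to e^{-r}$. Since $D$ is convex, for $r>0$,
$$\frac{1-e^{-r}}r-o(1)\le\frac{-D'(x)}{xD(x)}\le\frac{e^r-1}r+o(1).$$
Letting $r\downarrow0$ gives $2\mathbb E|b_x|_1\sim xD(x)$. Thus
$$V-1=\frac{D(x)}{x\mathbb E|b_x|_1}\sim\frac2{x^2},\qquad n\sim\frac{x^2D(x)}2\sim2d\bar\Phi(x).$$
The second relation implies $x^2\sim2\log(p/n)$, and both claims follow. ∎

Passing to subsequences in (b) and (c) shows that $V$ is always bounded.

## Proof of Corollary 1

Write $w=w_\delta$, which is independent of $\varepsilon$. In both ranges of $\delta$, Theorem 1 shows that $|w|_\infty=o_p(1)$, and that $|w|$ is bounded away from $0$ and $\infty$ w.h.p. Also $B(w)=O_p(\sqrt{\log p})$, by (11) in the lower range and by Theorem 1(b) in the upper range.

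The last term in (1) is therefore $o_p(1)$. By Lindeberg's theorem,
$$\sqrt n(\hat\beta_1^d-\beta_1)/(\sigma|w|)\Rightarrow N(0,1).$$

By (F5), $|X|_\infty=O_p((\log p)^{1/\alpha})$. Consequently,
$$\mathbb E_G\big(w^\top G(\hat\varepsilon-\varepsilon)\big)^2\le|w|^2\,|X|_\infty^2\,|\hat\beta^l-\beta|_1^2=o_p(1).$$
Since $|w|_\infty=o_p(1)$ and $\mathbb E\varepsilon_1^2<\infty$, we have $\sum_iw_i^2\varepsilon_i^2=\sigma^2|w|^2+o_p(1)$ and $\max_i|w_i\varepsilon_i|=o_p(1)$. Applying Lindeberg's theorem to the random signs gives $q_\pi=\sigma|w|\bar\Phi^{-1}(1-\pi)+o_p(1)$. The coverage and length follow from Theorem 1. ∎

## Proof of Corollary 2

The bias factor of $w$ for the design $\mathrm{diag}(R)X$ equals that of $\mathrm{diag}(R)w$ for $X$. Both designs have rank $n$ w.h.p. The least biased weights are thus $v_i/R_i$, where $v$ minimizes $B$ for $X$.

These minimizers form a convex set on which $|v|^2=V+o_p(1)$ uniformly. By the parallelogram law, its diameter is $o_p(1)$. We may therefore take $v$ to be its element of least norm, which is independent of $R$.

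Given $X$, the sum $\sum_iv_i^2/R_i^2$ has mean $|v|^2\,\mathbb ER_1^{-2}$ and variance at most $K^4|v|_\infty^2|v|^2=o_p(1)$. Chebyshev's inequality completes the proof. ∎
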